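\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{cor}[teor]{Corollary}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{dyn}[teor]{Definition and Notation}
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{Reminder}[teor]{Reminder}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\X{\underline X}
\newcommand\RX{\R[\underline X]}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\ev{ev}

\title[Commuting truncated GNS operators]{Commuting truncated GNS operators and flat linear forms: a proof by exchanging variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A positive semidefinite linear form $L$ on the polynomials of degree at most $2d+2$ has one truncated Gelfand--Naimark--Segal (GNS) multiplication operator for each variable. L\'opez Quijorna proved that these operators commute if and only if $L$ agrees up to degree $2d+1$ with a flat linear form, if and only if the modified moment matrix of $L$ is generalized Hankel. We give a short proof of this theorem. The matrix coefficients of the commutators turn out to be differences of two entries of the modified moment matrix, and the vanishing of these differences is the Hankel property. The proof needs no quadrature rule, no diagonalization, no ideals and no flat extension theorem.
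\end{abstract}

\maketitle

\section{Notation}

We fix $n\geq1$ and $d\in\N_0=\{0,1,\ldots\}$. We write $\RX_k$ for the space of real polynomials in $\X=(X_1,\ldots,X_n)$ of degree at most $k$, and $\RX_k^*$ for its dual. The monomial with exponent $\alpha\in\N_0^n$ is $\X^\alpha$, and $|\alpha|$ is its degree. Evaluation at $a\in\R^n$ is denoted by $\ev_a$.

The moment matrix and the kernel of $\ell\in\RX_{2d+2}^*$ are
\begin{align*}
M_\ell&:=(\ell(\X^{\alpha+\beta}))_{|\alpha|,|\beta|\leq d+1},\\
U_\ell&:=\{p\in\RX_{d+1}\mid \ell(pq)=0\text{ for all }q\in\RX_{d+1}\}.
\end{align*}
We call $\ell$ \emph{positive semidefinite} if $\ell(p^2)\geq0$ for all $p\in\RX_{d+1}$, and \emph{flat} if
\[
\RX_{d+1}=\RX_d+U_\ell .
\]
Flatness says that the columns of $M_\ell$ with $|\beta|\leq d$ span its column space. As $M_\ell$ is symmetric, this is the usual condition that $M_\ell$ has the same rank as its submatrix with $|\alpha|,|\beta|\leq d$.

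\section{Introduction}

Consider the problem of minimizing a polynomial $f$ on
\[
S:=\{x\in\R^n\mid g_1(x)\geq0,\ldots,g_m(x)\geq0\},
\]
where $f,g_1,\ldots,g_m\in\RX_{2d+2}$. Lasserre's relaxation $(P_{2d+2})$ \cite{las} minimizes $L(f)$ over the positive semidefinite $L\in\RX_{2d+2}^*$ such that $L(1)=1$ and $L(g_sq^2)\geq0$ whenever $g_sq^2\in\RX_{2d+2}$. The classical way to obtain candidate minimizers from an optimal $L$ requires $L$ to be flat \cite{cf}. L\'opez Quijorna \cite{lq} showed that a weaker condition suffices.

\begin{defi}
A matrix indexed by the exponents $\alpha,\beta$ with $|\alpha|,|\beta|\leq d+1$ is \emph{generalized Hankel} if its $(\alpha,\beta)$ entry depends only on $\alpha+\beta$, that is, if it equals $M_\ell$ for some $\ell\in\RX_{2d+2}^*$.
\end{defi}

Let $L$ be positive semidefinite. Separating the monomials of degree at most $d$ from those of degree $d+1$, one writes its moment matrix in blocks and defines its \emph{modified moment matrix} $\widetilde{M_L}$ by
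\begin{equation}\label{blocks}
M_L=\left(\begin{array}{c|c}A&AW\\\hline W^TA&C\end{array}\right),\qquad
\widetilde{M_L}:=\left(\begin{array}{c|c}A&AW\\\hline W^TA&W^TAW\end{array}\right).
\end{equation}
Lemma \ref{gram} shows that $W$ exists and that its choice does not matter. The lower right block consists of exactly the entries with $|\alpha+\beta|=2d+2$, so the Hankel property of $\widetilde{M_L}$ is a condition on $W^TAW$ alone.

The main theorem of \cite{lq} states that the truncated GNS multiplication operators of $L$ commute if and only if some flat form agrees with $L$ on $\RX_{2d+1}$ \cite[Main Theorem 6.1]{lq}. Its matrix version states that this happens if and only if $\widetilde{M_L}$ is generalized Hankel \cite[Theorem 6.2]{lq}. We prove both statements, under the same hypotheses, in Main Theorem \ref{main}.

The proof in \cite{lq} passes through quadrature rules in both directions. In one direction it diagonalizes the operators and builds a quadrature rule. It then proves that the rule is flat by a dimension count, which rests on the Nullstellensatz for a zero-dimensional radical ideal. In the other direction it represents the flat form by a quadrature rule, and transports commutativity along an isometry from the full GNS space of that rule. The matrix version is deduced afterwards with a second isometry.

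We need none of these steps. We regard $\widetilde{M_L}$ as the matrix of a bilinear form $B$, which exists whether or not the operators commute. Commutativity then reads
\[
B(X_ip,X_jq)=B(X_jp,X_iq)\qquad\text{for all }p,q\in\RX_d\text{ and all }i,j.
\]
In other words, a row monomial and a column monomial may exchange one variable without changing the entry. Repeating such exchanges gives the Hankel property.

The ingredients have precedents. The truncated construction appears in Putinar's work \cite{put}. The block description of positive semidefinite and of flat matrices behind Lemmas \ref{gram} and \ref{flat} goes back to Smul'jan \cite{smu} and to Curto and Fialkow \cite{cf}. For flat $L$, the computation of the commutator is essentially that of \cite[Lemma 2.1]{lm} and \cite[Proposition 5.18]{lq}. Exchanging variables between monomials is the standard argument for the quadratic relations of the Veronese embedding; compare \cite[Chapter 14]{stu}. Our contribution is to carry out the commutator computation for $B$, with no flatness assumed, and to observe that it then gives both directions of the theorem.

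Two related lines of work should be mentioned. For positive definite forms, the link between commutativity and Gaussian quadrature is classical \cite{dx,put}, and moment matrix approaches were given by Fialkow and Petrovic \cite{fp} and by Lasserre \cite[Theorem 3.1]{las2}. The proof of the latter uses Mysovskikh's theorem and the flat extension theorem. Laurent and Mourrain \cite{lm} and Mourrain and Schm\"udgen \cite{ms} extend forms that are already flat, by substituting multiplication operators into polynomials. That device could be adapted to one direction here, but our proof does not need it.

Section \ref{gns} recalls the truncated GNS construction and introduces $B$. Section \ref{secmain} proves the theorem. These two sections use only the Cauchy--Schwarz inequality and orthogonal projection. In Section \ref{quad}, which is not part of the proof, we recover the quadrature rule and the optimality certificate of \cite{lq}.

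\section{Truncated GNS construction}\label{gns}

In this section we define the operators and the form $B$, and we relate $B$ to the modified moment matrix and to flat forms. For the rest of the paper, $L\in\RX_{2d+2}^*$ is positive semidefinite.

\begin{dyn}
Let $V_L:=\RX_{d+1}/U_L$, and write $\overline p$ for the class of $p$. By the Cauchy--Schwarz inequality, $L(p^2)=0$ implies $p\in U_L$. Hence $\langle\overline p,\overline q\rangle:=L(pq)$ is an inner product on $V_L$. Let $T_L:=\{\overline q\mid q\in\RX_d\}$, let $\pi(p)$ be the orthogonal projection of $\overline p$ onto $T_L$, and put
\[
B(p,q):=\langle\pi(p),\pi(q)\rangle\qquad(p,q\in\RX_{d+1}).
\]
For $q\in\RX_d$ we have $\pi(q)=\overline q$, and therefore
\begin{equation}\label{low}
B(p,q)=\langle\pi(p),\overline q\rangle=L(pq)\qquad(p\in\RX_{d+1},\ q\in\RX_d).
\end{equation}
\end{dyn}

\begin{dyn}
The \emph{truncated GNS multiplication operators} of $L$ are
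\[
M_{L,i}\colon T_L\longrightarrow T_L,\quad \overline p\longmapsto\pi(X_ip)\qquad(p\in\RX_d,\ 1\leq i\leq n).
\]
By \eqref{low}, $\langle\pi(X_ip),\overline q\rangle=L(X_ipq)=\langle\overline p,\pi(X_iq)\rangle$ for $p,q\in\RX_d$. This shows both that $\pi(X_ip)$ depends only on $\overline p$ and that $M_{L,i}$ is self-adjoint.
\end{dyn}

\begin{lem}\label{gram}
A matrix $W$ as in \eqref{blocks} exists, and for every such $W$,
\[
\widetilde{M_L}=(B(\X^\alpha,\X^\beta))_{|\alpha|,|\beta|\leq d+1}.
\]
\end{lem}

\begin{proof}
Read the columns of $W$ as the coefficient vectors of polynomials $w_\alpha\in\RX_d$, where $|\alpha|=d+1$. The requirement on $W$ is that $L(w_\alpha q)=L(\X^\alpha q)$ for all $q\in\RX_d$. By \eqref{low} this means $\overline{w_\alpha}=\pi(\X^\alpha)$. So $W$ exists, and $W^TAW$ has the entries $L(w_\alpha w_\beta)=B(\X^\alpha,\X^\beta)$. For the other three blocks the claim is \eqref{low}.
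\end{proof}

\begin{lem}\label{flat}
For $\hat L\in\RX_{2d+2}^*$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\hat L$ is flat and agrees with $L$ on $\RX_{2d+1}$.
\item $\hat L(pq)=B(p,q)$ for all $p,q\in\RX_{d+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a)$\Rightarrow$(b). By flatness it is enough to treat $q\in\RX_d$ and $q\in U_{\hat L}$. In the first case both sides equal $L(pq)$ by \eqref{low}. In the second case \eqref{low} gives $\langle\pi(q),\overline r\rangle=L(qr)=\hat L(qr)=0$ for all $r\in\RX_d$. So $\pi(q)=0$, and both sides vanish.

(b)$\Rightarrow$(a). The products $pq$ in \eqref{low} span $\RX_{2d+1}$, so $\hat L=L$ on this space. Since $\pi$ maps $\RX_d$ onto $T_L$, we have $\RX_{d+1}=\RX_d+\ker\pi$. By (b), $\ker\pi\subseteq U_{\hat L}$, so $\hat L$ is flat.
\end{proof}

\section{Main Theorem}\label{secmain}

In this section we identify the commutation relations with the Hankel relations.

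\begin{main}[L\'opez Quijorna]\label{main}
For a positive semidefinite $L\in\RX_{2d+2}^*$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $M_{L,i}M_{L,j}=M_{L,j}M_{L,i}$ for all $i,j\in\{1,\ldots,n\}$.
\item Some flat $\hat L\in\RX_{2d+2}^*$ agrees with $L$ on $\RX_{2d+1}$.
\item $\widetilde{M_L}$ is generalized Hankel.
\end{enumerate}
In this case $\hat L$ is unique and positive semidefinite, and $M_{\hat L}=\widetilde{M_L}$.
\end{main}

\begin{proof}
(ii)$\Leftrightarrow$(iii). By Lemmas \ref{gram} and \ref{flat}, a form $\hat L$ is as in (ii) exactly when $M_{\hat L}=\widetilde{M_L}$. This also gives the last assertion, because $B(p,p)\geq0$.

For the other two implications, let $p,q\in\RX_d$. As the operators are self-adjoint,
\[
\langle M_{L,i}M_{L,j}\overline p,\overline q\rangle=\langle M_{L,j}\overline p,M_{L,i}\overline q\rangle=B(X_jp,X_iq).
\]
Hence (i) is equivalent to
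\begin{equation}\label{swap}
B(X_ip,X_jq)=B(X_jp,X_iq)\qquad\text{for all }p,q\in\RX_d\text{ and all }i,j.
\end{equation}

(iii)$\Rightarrow$(i). If $\widetilde{M_L}=M_\ell$, then both sides of \eqref{swap} equal $\ell(X_iX_jpq)$.

(i)$\Rightarrow$(iii). Let $\alpha+\beta=\alpha'+\beta'$, where all four exponents have degree at most $d+1$. We must show that $B(\X^\alpha,\X^\beta)=B(\X^{\alpha'},\X^{\beta'})$. If $|\alpha+\beta|\leq2d+1$, each pair contains a monomial of degree at most $d$, and both sides equal $L(\X^{\alpha+\beta})$ by \eqref{low}.

Otherwise all four exponents have degree $d+1$. If $\alpha\neq\alpha'$, there are thus $i,j$ with $\alpha_i>\alpha'_i$ and $\alpha_j<\alpha'_j$, and the latter gives $\beta_j>\beta'_j$. So $(\X^\alpha,\X^\beta)=(X_ip,X_jq)$ for monomials $p,q$ of degree $d$. Replace this pair by $(X_jp,X_iq)$. This preserves the degrees, the product and, by \eqref{swap}, the value of $B$, while $\sum_k|\alpha_k-\alpha'_k|$ drops by $2$. After finitely many steps we reach $\alpha=\alpha'$, and then $\beta=\beta'$.
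\end{proof}

\begin{rem}
The conventions of \cite{lq} also admit $d=\infty$, with $\RX_\infty=\RX$. Then $T_L=V_L$ and $M_{L,i}\overline p=\overline{X_ip}$, so the operators commute, and $\hat L=L$ is flat. There is nothing to prove in this case.
\end{rem}

\begin{ej}
For $n=2$ and $d=1$, condition (iii) is the single equation
\[
B(X_1^2,X_2^2)=B(X_1X_2,X_1X_2).
\]
Take $L=\frac14(\ev_{(0,0)}+\ev_{(1,0)}+\ev_{(-1,0)}+\ev_{(0,1)})$, as in \cite[Example 5.19]{lq}. Here $\overline{X_1X_2}=0$ and $\overline{X_2^2}=\overline{X_2}$. So the right side is $0$ and the left side is $L(X_1^2X_2)=0$. The operators therefore commute, although $L$ is not flat: $\dim T_L=3$ and $\dim V_L=4$.
\end{ej}

\section{Gaussian quadrature rule and optimality}\label{quad}

The original proof produces a quadrature rule along the way. In this section we show that this rule and its application \cite[5.13, 6.4, 7.1, 7.3]{lq} remain available, still without the Nullstellensatz. As in \cite{put,dst,lq}, the nodes are joint eigenvalues.

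\begin{defi}
A \emph{Gaussian quadrature rule} for $L$ consists of $N:=\dim T_L$ distinct nodes $a_k\in\R^n$ and weights $\lambda_k>0$ such that $L=\sum_{k=1}^N\lambda_k\ev_{a_k}$ on $\RX_{2d+1}$.
\end{defi}

\begin{Reminder}\label{spectral}
Commuting self-adjoint endomorphisms of a finite-dimensional euclidean space have an orthonormal basis of common eigenvectors.
\end{Reminder}

\begin{cor}\label{gauss}
The conditions of Main Theorem \ref{main} hold if and only if $L$ has a Gaussian quadrature rule. For any such rule, $\hat L=\sum_k\lambda_k\ev_{a_k}$, and the rule agrees with $L$ on all products $pq$ with $p\in\RX_{d+1}$ and $q\in\RX_d+U_L$.
\end{cor}

\begin{proof}
Suppose the operators commute. By Reminder \ref{spectral} there are an orthonormal basis $v_1,\ldots,v_N$ of $T_L$ and points $a_k\in\R^n$ with $M_{L,i}v_k=a_{k,i}v_k$. Put $b_k:=\langle\overline1,v_k\rangle$. For $p\in\RX_d$, self-adjointness gives $\langle\pi(X_ip),v_k\rangle=a_{k,i}\langle\pi(p),v_k\rangle$. By induction on the degree,
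\[
\langle\pi(p),v_k\rangle=b_k\,p(a_k)\qquad(p\in\RX_{d+1}).
\]
As $\pi$ is onto $T_L$, the forms $b_k\ev_{a_k}$ are linearly independent. So the $b_k$ are nonzero and the $a_k$ are distinct. Moreover $B(p,q)=\sum_kb_k^2\,p(a_k)q(a_k)$, and by \eqref{low} the weights $\lambda_k:=b_k^2$ give a Gaussian quadrature rule.

Conversely, given a Gaussian quadrature rule, put $\ell:=\sum_k\lambda_k\ev_{a_k}\in\RX_{2d+2}^*$. The upper left block of $M_\ell$ is $A$, so $N=\rk A\leq\rk M_\ell\leq N$. Thus $\ell$ is flat, and (ii) holds with $\hat L=\ell$.

Finally, if $q\in\RX_d+U_L$, then $\overline q\in T_L$, and so $\hat L(pq)=B(p,q)=\langle\overline p,\overline q\rangle=L(pq)$.
\end{proof}

\begin{cor}
Let $\deg f\leq2d+1$, and let $L$ be an optimal solution of $(P_{2d+2})$ such that $\widetilde{M_L}$ is generalized Hankel. If the nodes $a_1,\ldots,a_N$ lie in $S$, then they minimize $f$ on $S$, and the minimum is $L(f)$. The nodes do lie in $S$ when every $g_s$ has degree at most $1$.
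\end{cor}

\begin{proof}
For $x\in S$ the form $\ev_x$ is feasible, so $L(f)\leq f(x)$. Also $L(f)=\sum_k\lambda_kf(a_k)$, with $\lambda_k>0$ and $\sum_k\lambda_k=1$. If all nodes lie in $S$, this forces $f(a_k)=L(f)$ for every $k$.

Now let $\deg g_s\leq1$. In the notation of the previous proof, choose $q\in\RX_d$ with $\overline q=v_k$. Then $b_l\,q(a_l)=\delta_{kl}$ for all $l$, and hence $g_s(a_k)=L(g_sq^2)\geq0$.
\end{proof}

\end{document}
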